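\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}

\newcommand{\co}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\X}{{\bigcirc}}
\newcommand{\U}{\,\mathcal{U}\,}
\newcommand{\out}{\mathit{out}}
\newcommand{\suc}{\mathit{succ}}

\title{Knowledge Sharing in Coalitions:\\ A Short Proof of the Fixed-point Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the fixed-point theorem of Jiang, Zhang and Perrussel. Their theorem consists of five validities of alternating-time temporal logic with imperfect information, under a semantics in which agents have synchronous perfect recall of their observations and their own actions, and a coalition acts on its distributed knowledge. We view a strategy as a free labelling of the coalition's forest of information sets. A two-step calculation then gives a single law for the next-time operator, valid for every temporal goal. All five validities follow by applying the coalition operator to three implications of linear temporal logic. The proof is self-contained, and it closes a small gap concerning uniformity in the original argument.
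\end{abstract}

\section{Introduction}

Fixed-point laws are a basic tool for reasoning about what groups of agents can achieve. In Alternating-time Temporal Logic (ATL)~\cite{AHK}, where $\co{G}\gamma$ says that the coalition $G$ can enforce the goal $\gamma$, they reduce a long-term ability to a condition on the present and a one-step ability~\cite{GvD}. For instance, $\co{G}\Box\varphi$ is equivalent to $\varphi\wedge\co{G}\X\co{G}\Box\varphi$. Under imperfect information these laws fail in general~\cite{BJ}.

Jiang, Zhang and Perrussel~\cite{JZP} study coalitions whose members pool their knowledge and have synchronous perfect recall of observations and of their own actions. Their main theorem partly restores the laws in this setting by means of distributed knowledge. It gives an equivalence for ``always'', and a necessary and a sufficient condition for each of ``eventually'' and ``until''. Their proof goes operator by operator and direction by direction. It unpacks two nested coalition operators into quantifiers over four paths, and it builds and verifies a composite strategy once for ``always'' and again for ``until''.

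We prove the same theorem, with no additional assumption, by separating the strategic reasoning from the temporal reasoning. The strategic part is the law
\[
\co{G}\X\gamma\ \leftrightarrow\ \co{G}\X\co{G}\gamma .
\]
It holds because disjoint subtrees of a tree can be labelled independently, and its proof never looks inside $\gamma$. The temporal part is the usual expansion of ``always'' and ``until'' along a single path, and it involves no strategies. The formula $\co{G}\X\gamma$ that links the two parts is in general not an ATL formula, so we pass through ATL$^*$, with the meaning of ATL formulas unchanged. The ingredients are classical (see Section~\ref{s:related}); our contribution is the simpler derivation.

Section~\ref{s:example} presents an example that motivates the method. Section~\ref{s:framework} recalls the logic and proves the two properties we need. Section~\ref{s:main} derives the theorem. Section~\ref{s:related} reviews earlier work, and Section~\ref{s:conclusion} concludes.

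\section{A Motivating Example}\label{s:example}

The following game shows why strategies are better combined over information sets than over histories.

\begin{example}\label{ex}
In Figure~\ref{fig}, a courier (agent~2) decides at $s$ whether to deliver a parcel at once ($u$) or a step later ($v$, then $t$). The proposition $p$, ``the parcel is being delivered'', holds exactly at $u$ and $t$. The customer (agent~1) always has two actions, $a$ and $b$, which do not affect the transitions. She confuses $u$ with $v$, and there is no other uncertainty about states.
\end{example}

\begin{figure}
\centering
\begin{tikzpicture}[>=stealth,st/.style={circle,draw,minimum size=6mm,inner sep=0pt}]
\node[st] (s) at (0,0) {$s$};
\node[st,label=above:$p$] (u) at (1.7,0.6) {$u$};
\node[st] (v) at (1.7,-0.6) {$v$};
\node[st,label=below:$p$] (t) at (3.4,-0.6) {$t$};
\node[st] (e) at (5.1,0) {$e$};
\draw[->] (s)--(u);
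\draw[->] (s)--(v);
\draw[->] (u)--(e);
\draw[->] (v)--(t);
\draw[->] (t)--(e);
\path[->] (e) edge[loop right] (e);
\draw[dotted,thick] (u)--node[right]{$1$}(v);
\end{tikzpicture}
\caption{The delivery game. Agent~1 cannot tell $u$ from $v$.}
\label{fig}
\end{figure}

Suppose the customer plays $a$ at $s$. After either of the resulting histories $su$ and $sv$, every strategy of hers guarantees that $p$ holds now or later. But if we select ``always $a$'' for $su$ and ``always $b$'' for $sv$, the combination is not a strategy she can follow, since it acts differently on two histories that look the same to her. If $\{su,sv\}$ is treated as a single node, only one selection is made and the problem does not arise.

\section{The Framework}\label{s:framework}

This section recalls the definitions of~\cite{JZP}, allowing arbitrary path formulas as goals, and establishes two properties of the coalition operator.

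\subsection{Syntax}

Fix a countable set $\Phi$ of atoms and a finite nonempty set $N$ of agents. \emph{State formulas} $\varphi$ and \emph{path formulas} $\gamma$ are those of ATL$^*$~\cite{AHK}:
\[
\varphi ::= p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\co{G}\gamma,
\qquad
\gamma ::= \varphi\mid\neg\gamma\mid\gamma\wedge\gamma\mid\X\gamma\mid\Box\gamma\mid\gamma\U\gamma .
\]
Here $p\in\Phi$ and, as in~\cite{JZP}, a coalition $G$ is a nonempty subset of $N$. The ATL language $\mathcal{L}$ is obtained by applying $\co{G}$ only to $\X\varphi$, $\Box\varphi$ and $\varphi\U\psi$ with $\varphi,\psi\in\mathcal{L}$. ``Eventually'', distributed knowledge and its dual are abbreviations:
\[
\Diamond\varphi:=\top\U\varphi,\qquad
D_G\varphi:=\co{G}\varphi\U\varphi,\qquad
\widehat{D}_G\varphi:=\neg D_G\neg\varphi .
\]

\subsection{Semantics}

\begin{definition}\label{d:model}
An \emph{imperfect information concurrent game structure} $M$ has finite nonempty sets $W$ of states and $\mathcal{A}$ of actions, together with
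\begin{itemize}
\item a set $\pi(p)\subseteq W$ for each atom $p$;
\item a nonempty set $d_i(w)\subseteq\mathcal{A}$ of legal actions for each agent $i$ and state $w$;
\item a next state $\delta(w,\alpha)$ for each state $w$ and each $\alpha\in\prod_{i\in N}d_i(w)$;
\item an equivalence relation $R_i$ on $W$ for each agent $i$, such that $wR_iw'$ implies $d_i(w)=d_i(w')$.
\end{itemize}
\end{definition}

A \emph{path} is an infinite sequence $\lambda=w_0\xrightarrow{\alpha_1}w_1\xrightarrow{\alpha_2}\cdots$ in which $\alpha_{k+1}$ is legal at $w_k$ and $w_{k+1}=\delta(w_k,\alpha_{k+1})$. Its prefix $\lambda[0,k]$ ending at stage $k$ is a \emph{history} of length $k$. We put $\lambda[k]=w_k$, and write $\theta_G(\lambda,k)=(\alpha_{k+1}(i))_{i\in G}$ for the joint action of $G$ at stage $k$.

\begin{definition}\label{d:equiv}
Two histories satisfy $h\approx_G h'$ if they have the same length and, for each $i\in G$, their corresponding states are $R_i$-related and their corresponding actions of agent $i$ are equal. The classes of $\approx_G$ are the \emph{information sets} of $G$. The \emph{depth} $|C|$ of an information set $C$ is the length of its members.
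\end{definition}

\begin{definition}\label{d:strategy}
A \emph{strategy} $F$ for $G$ assigns to each history $h$, with last state $w$, a joint action $F(h)\in\prod_{i\in G}d_i(w)$, and is \emph{uniform}: $h\approx_G h'$ implies $F(h)=F(h')$. Its \emph{outcomes} from an information set $C$ of $G$ are the paths in
\[
\out(C,F)=\{\lambda\mid\lambda[0,|C|]\in C\text{ and }\theta_G(\lambda,k)=F(\lambda[0,k])\text{ for all }k\geq|C|\}.
\]
\end{definition}

\begin{definition}\label{d:truth}
Truth at stage $j$ of a path $\lambda$ of $M$ is given by the Boolean clauses and
\[
\begin{array}{l@{\quad}c@{\quad}l}
\lambda,j\models p&\text{iff}&\lambda[j]\in\pi(p);\\
\lambda,j\models\X\gamma&\text{iff}&\lambda,j+1\models\gamma;\\
\lambda,j\models\Box\gamma&\text{iff}&\lambda,k\models\gamma\text{ for all }k\geq j;\\
\lambda,j\models\gamma\U\gamma'&\text{iff}&\text{for some }k\geq j,\ \lambda,k\models\gamma'\text{ and }\lambda,t\models\gamma\text{ for all }j\leq t<k;\\
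\lambda,j\models\co{G}\gamma&\text{iff}&\text{some strategy for $G$ enforces $\gamma$ at the $\approx_G$-class of }\lambda[0,j].
\end{array}
\]
Here $F$ \emph{enforces} $\gamma$ \emph{at} $C$ if $\mu,|C|\models\gamma$ for every $\mu\in\out(C,F)$. We write $\models\gamma$ if $\gamma$ is true at all stages of all paths of all structures.
\end{definition}

On $\mathcal{L}$ this is the semantics of~\cite{JZP}. There one quantifies first over the paths $\lambda'$ with $\lambda'[0,j]\approx_G\lambda[0,j]$, and then over the paths that extend $\lambda'[0,j]$ according to $F$. The paths so obtained are exactly the outcomes of $F$ from the class of $\lambda[0,j]$.

A state formula is a Boolean combination of atoms and coalition formulas, so its truth at $\lambda,j$ depends only on the history $\lambda[0,j]$. We write $C\models\varphi$ if $\varphi$ is true at all histories in $C$.

\subsection{Properties of the Semantics}

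Fix $M$ and $G$. By Definition~\ref{d:equiv}, equivalent histories of positive length have the same last joint action of $G$, and remain equivalent when their last step is deleted. Hence \emph{the information sets form a forest}: each one of positive depth has a unique parent, and is entered by a unique joint action. Let $\suc(C,a)$ be the set of children of $C$ entered by $a$.

By Definition~\ref{d:model}, all histories in $C$ offer $G$ the same nonempty set $d_G(C)$ of joint actions. Hence \emph{a strategy is just a labelling of the forest} by actions $F(C)\in d_G(C)$, with no constraint between different nodes. In particular, strategies exist.

The first property concerns goals about the present.

\begin{proposition}\label{p:now}
For any state formula $\varphi$, path formula $\gamma$ and information set $C$ of $G$,
\begin{enumerate}
\item $C\models\co{G}\varphi$ iff $C\models\varphi$;
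\item $\models\co{G}(\varphi\wedge\gamma)\leftrightarrow\co{G}\varphi\wedge\co{G}\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
Every history in $C$ can be continued according to any strategy $F$. So $F$ enforces $\varphi$ at $C$ iff $C\models\varphi$. This condition does not depend on $F$, which gives both clauses.\qed
\end{proof}

Since $\varphi\U\varphi$ is equivalent to $\varphi$, the formula $\co{G}\varphi$ is equivalent to $D_G\varphi$, and we use the two interchangeably. Note that $\models D_G\top$. The second property concerns goals that begin at the next stage.

\begin{proposition}\label{p:next}
For any path formula $\gamma$, $\ \models\co{G}\X\gamma\leftrightarrow\co{G}\X\co{G}\gamma$.
\end{proposition}

\begin{proof}
Splitting off the step $k=|C|$ in Definition~\ref{d:strategy} shows that $\out(C,F)$ is the union of the sets $\out(C',F)$ with $C'\in\suc(C,F(C))$. Therefore
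\begin{align*}
C\models\co{G}\X\gamma
&\iff\exists F\ \ \forall C'\in\suc(C,F(C)):\ F\text{ enforces $\gamma$ at }C'\\
&\iff\exists a\in d_G(C)\ \ \forall C'\in\suc(C,a):\ C'\models\co{G}\gamma .
\end{align*}
In the second equivalence, take $a=F(C)$ for the forward direction. For the converse, whether a strategy enforces $\gamma$ at $C'$ depends only on its labels in the subtree rooted at $C'$. These subtrees are disjoint and do not contain $C$. So we may label $C$ by $a$, the subtree of each $C'\in\suc(C,a)$ by a witness for $C'\models\co{G}\gamma$, and the remaining nodes by any legal actions.

By Proposition~\ref{p:now}(1), the last displayed condition keeps its truth value when $\gamma$ is replaced by $\co{G}\gamma$. Hence so does the first.\qed
\end{proof}

\section{The Fixed-point Characterization}\label{s:main}

We can now derive the main result of~\cite{JZP}, which is Theorem~1 there.

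\begin{theorem}[Jiang, Zhang and Perrussel]\label{t:main}
For every coalition $G$ and all $\varphi,\psi\in\mathcal{L}$,
\begin{enumerate}
\item $\models\co{G}\Box\varphi\leftrightarrow D_G\varphi\wedge\co{G}\X\co{G}\Box\varphi$;
\item $\models\co{G}\Diamond\varphi\rightarrow\widehat{D}_G\varphi\vee\co{G}\X\co{G}\Diamond\varphi$;
\item $\models D_G\varphi\vee\co{G}\X\co{G}\Diamond\varphi\rightarrow\co{G}\Diamond\varphi$;
\item $\models\co{G}\varphi\U\psi\rightarrow\widehat{D}_G\psi\vee(D_G\varphi\wedge\co{G}\X\co{G}\varphi\U\psi)$;
\item $\models D_G\psi\vee(D_G\varphi\wedge\co{G}\X\co{G}\varphi\U\psi)\rightarrow\co{G}\varphi\U\psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma=\varphi\U\psi$, or let $\gamma=\Box\varphi$ and $\psi=\bot$. In either case $\gamma$ is equivalent to $\psi\vee(\varphi\wedge\X\gamma)$ on every path, so the three implications on the left below are valid. A strategy that enforces a goal enforces its consequences, so we may prefix both sides of each implication with $\co{G}$. Rewriting by Propositions~\ref{p:now}(2) and~\ref{p:next} gives the validities on the right.
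\[
\begin{array}{r@{\ \rightarrow\ }l@{\qquad\quad}r@{\ \rightarrow\ }l}
\psi&\gamma & D_G\psi&\co{G}\gamma\\[2pt]
\varphi\wedge\X\gamma&\gamma & D_G\varphi\wedge\co{G}\X\co{G}\gamma&\co{G}\gamma\\[2pt]
\neg\psi\wedge\gamma&\varphi\wedge\X\gamma & D_G\neg\psi\wedge\co{G}\gamma&D_G\varphi\wedge\co{G}\X\co{G}\gamma
\end{array}
\]
For $\gamma=\varphi\U\psi$, the first two rows are clause~5 and the third is clause~4. Since $\models D_G\top$, clauses~2 and~3 are clauses~4 and~5 for $\top\U\varphi$, and the last two rows for $\gamma=\Box\varphi$ are clause~1.\qed
\end{proof}

The table also explains the shape of the theorem. The first row applies when the coalition knows $\psi$, and the third when it knows $\neg\psi$. For ``always'' we have $\psi=\bot$, so the coalition always knows $\neg\psi$ and we get an equivalence. For the other operators it may know neither, and the implications cannot be reversed. Indeed, at the history $su$ of Example~\ref{ex}, $\co{1}\Diamond p$ is true while $D_1p$ and $\co{1}\X\co{1}\Diamond p$ are false. If $q$ holds only at $u$, then at the same history $\widehat{D}_1q$ is true and $\co{1}\Diamond q$ is false.

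The table used nothing about $\gamma$ except its expansion. So we have also proved the following statement, which covers weak until as well.

\begin{corollary}
Let $\varphi,\psi$ be state formulas and $\gamma$ a path formula such that $\models\gamma\leftrightarrow\psi\vee(\varphi\wedge\X\gamma)$. Then clauses~4 and~5 of Theorem~\ref{t:main} hold with $\gamma$ in place of $\varphi\U\psi$.
\end{corollary}

\section{Related Work}\label{s:related}

Several authors have studied fixed-point laws under imperfect information. Bulling and Jamroga~\cite{BJ} compare the validities of the main semantic variants of ATL. Belardinelli~\cite{Bel} recovers some of the laws with the help of epistemic operators, and Jamroga, Knapik and Kurpiewski~\cite{JKK} obtain fixed-point lower bounds for memoryless abilities. We discuss below the works nearest to our argument.

The closest is~\cite{JZP}, which contains the only earlier proof of Theorem~\ref{t:main} that we know. We keep its underlying idea, to follow a first move by suitable continuations, but there are three differences. First, we use this idea once, for an unspecified goal, and never trace a composite strategy through the truth condition of $\Box$ or $\mathcal{U}$. Second, both directions of all the laws come from one chain of equivalences, so no separate argument is needed for the necessary conditions and no clause is left to analogy. Third, uniformity is automatic, since every labelling of the forest is a strategy. The proof in~\cite{JZP} selects a continuation for each history and does not require equivalent histories to receive the same one. As Example~\ref{ex} shows, the result need not be uniform. This gap is minor, and selecting per information set repairs it.

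The tree structure of information under perfect recall goes back to Kuhn~\cite{Kuhn}, and passing to a player's states of knowledge is standard since Reif~\cite{Reif}. Dima, Enea and Guelev~\cite{DEG} represent the strategies of communicating coalitions by labelled trees for the purpose of model checking. They also point out the phenomenon behind Example~\ref{ex}, that a goal may be reached at different times on indistinguishable runs. The same authors~\cite{GDE} axiomatize a fragment with past operators and epistemic goals; we rely on the account of that work in~\cite{Gue} and have not examined its soundness proofs. Guelev~\cite{Gue} uses the unfolding of $\co{G}(D_G\varphi\U D_G\psi)$ over finitely branching systems. Theorem~\ref{t:main} does not require the goals to be epistemic.

Proposition~\ref{p:next} is a form of the familiar dynamic programming principle, and reading branching-time unfoldings off linear-time ones is a standard device under perfect information. For a state formula $\varphi$, the proposition reduces to $\co{G}\X\varphi\leftrightarrow\co{G}\X D_G\varphi$. This is Proposition~3(1) of~\cite{JZP}, and its forward direction corresponds to an instance of the perfect recall axiom of Naumov and Tao~\cite{NT}. What shortens the proof is allowing a path formula in place of $\varphi$.

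Finally, Fervari, Herzig, Li and Wang~\cite{FHLW} also select one continuation per equivalence class, in a logic of knowing how. Their strategies are memoryless, so the continuations may conflict and are reconciled by transfinite induction. With perfect recall they occupy disjoint subtrees.

\section{Conclusion}\label{s:conclusion}

We have derived the fixed-point theorem of~\cite{JZP} from two facts about knowledge-sharing coalitions with synchronous perfect recall: a strategy has no influence on the present, and its choices below distinct information sets of equal depth are independent. The rest is the expansion law of linear temporal logic.

When knowledge is shared only in part, the uniformity constraints of different members can link distinct subtrees, and our proof of Proposition~\ref{p:next} no longer applies. A natural next step is to determine which patterns of sharing preserve that proposition.

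\end{document}
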